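# Robust Signatures Without Recovery: A Random-Oracle Barrier and a Way Around It via Factoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust signature stays valid when the signed message is perturbed within a closeness predicate. A recoverable signature also lets the verifier restore the message. Lin, Shahabi, and Song introduced both as the payload of unforgeable watermarks. Their size lower bound for general predicates concerns only sketches that recover, which leaves open how much can be saved by giving recovery up.

We prove a lower bound for all publicly verifiable robust signatures in the random oracle model, where adversaries are limited only in their number of queries. Take any predicate, a random message $Y$ of superlogarithmic length $n$, and a close string $Z$. Then signatures need $H(Y\mid Z)-\log t-o(n)$ bits. Here $t$ bounds the number of *twins* of a message: messages that are close to its perturbation with probability at least $2^{-\gamma n}$, for any fixed $\gamma>0$. When twins are few and the perturbation has nearly maximal entropy, this determines the optimal rate for long messages, and giving up recovery does not lower it. The matching scheme is efficient in queries, though not necessarily in time.

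The bound fails under number-theoretic assumptions. For rank distance at most $r$ between $m\times m$ matrices of long integers, with $r<m$ fixed, the optimal random-oracle rate is $r/m$. If factoring is hard, a constant number of group elements and one ordinary signature suffice. Such short robust signatures have no fully black-box construction from collision-resistant hashing and ordinary signatures.

## 1 Introduction

An unforgeable watermark carries cryptographic evidence inside the text it protects, and generated text has little room for that evidence. Lin, Shahabi, and Song [LSS26] build such watermarks by signing each $n$-bit block of a response and hiding the signature in the next block. Since the text may be edited, they define two kinds of signature for a closeness predicate $\Phi$:

- *Robust signatures:* A signature on $y$ is accepted together with strings close to $y$, and it is infeasible to have it accepted together with a far string.
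- *Recoverable signatures:* In addition, a verifier who holds a close string obtains $y$ itself.

The signature size $k$ fixes the rate $k/n$ at which the watermark must hide data. We ask how small this rate can be.

**Existing size guarantees.** Recovery has an evident price. If a verifier holding $Z$ is uncertain about the original message $Y$, the signature must supply the missing $H(Y\mid Z)$ bits. A bound of this kind is proved in [LSS26, Appendix B] for *sharp sketches*, which recover by definition. It shows that their Hamming scheme, built from collision-resistant hashing and ordinary signatures, is nearly the best that their generic transformation can produce.

**Giving up recovery.** Attribution needs only a yes-or-no answer. For Hamming distance this does not help, because flipping bits near the boundary of a ball locates its center [LSS26, Section 5.1]. That search relies on the geometry of Hamming balls, while the watermarking framework allows any predicate.

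For example, call two integer matrices close if their difference has low rank. Reducing the entries modulo a secret random prime gives a fingerprint that decides closeness and is far too short to restore a matrix with long entries. Can a verifier with a *public* key obtain similar savings, and from which assumptions?

### 1.1 Our results

Our main result is a lower bound in the random oracle model (ROM). Throughout, ROM adversaries make polynomially many queries and have unlimited time. This model captures fully black-box constructions from the assumptions behind the Hamming scheme of [LSS26].

**A lower bound for every predicate.** Hashing sometimes does beat recovery. If $\Phi$ ignores half of the message, it suffices to sign the other half. The saving arises because many messages have the same neighbors, and the following definition measures this effect.

**Definition 1.1** (Twins, informal version of Definition 3.3). Fix a distribution on close pairs $(Y,Z)$ and a constant $\gamma>0$. A message $y'$ is a *twin* of $y$ if, given $Y=y$, the string $Z$ is close to $y'$ with probability at least $2^{-\gamma n}$.

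**Theorem 1.2** (General lower bound, informal version of Corollary 4.3). *Let $n$ be superlogarithmic in the security parameter. Take any predicate $\Phi$ and any distribution on close pairs in which each message has at most $t$ twins. Then every $\Phi$-robust signature scheme in the ROM has size*
$$k\ \ge\ H(Y\mid Z)-\log t-o(n).$$

The scheme need not recover, need not be built from a property-preserving hash, and may have an arbitrarily long public key. The attack uses a single signature.

Let $M$ be the largest number of messages close to one string. We call $\Phi$ *rigid* if $H(Y\mid Z)-\log t$ can be brought within any constant fraction of $n$ of $\log M$. For rigid predicates and long messages, robust and recoverable signatures in the ROM have the same optimal size, $\log M\pm o(n)$ (Theorem 4.5).

**Going below the bound.** Theorem 1.2 cannot be extended to schemes that use computational assumptions.

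**Theorem 1.3** (Separation, informal version of Theorems 5.1 and 5.2). *Fix $1\le r<m$, and consider rank distance at most $r$ between $m\times m$ matrices with sufficiently long integer entries.*

- *The optimal rate of robust signatures in the ROM is $r/m$.*
- *If factoring is hard, there is a polynomial-time robust signature scheme whose signature size does not depend on the length of the entries.*

With $r=m-1$, the ROM rate can be made arbitrarily close to $1$. Thus for some metrics, hashing gives almost nothing over attaching the whole message, while factoring gives rate $o(1)$.

**Public and secret keys.** The lower bound is also tight for binary $m\times m$ matrices at rank distance $\rho m$, for fixed $\rho$ and large $m$. There the optimal ROM rate is $2\rho-\rho^2$. With a secret verification key, one-way functions give rate $\rho^2$ (Theorem 5.4).

### 1.2 Related work

**Property-preserving hashing.** Boyle, LaVigne, and Vaikuntanathan [BLV19] introduced these hashes and derived lower bounds from communication complexity. Constructions for Hamming distance appear in [FLS22, HLTW22]. Holmgren et al. [HLTW22] also prove the reconstruction bound that [LSS26] generalizes. These lower bounds hold under every computational assumption, so by Theorem 1.3 they cannot give our bound unless factoring is easy.

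Cohen and Naor [CN22] show that a form of collision resistance is necessary for very short protocols whose inputs are chosen after the public coins. Our result is a limit on what collision resistance suffices for. Sketches for rank against adversaries who see the whole sketch are studied in [ABJ+22, FW23] under lattice assumptions. The latter decides rank by recovering the matrix.

**Random-oracle lower bounds.** We use the heavy-query method of Impagliazzo and Rudich [IR89] and Barak and Mahmoody [BM09]. In their setting the parties start with independent randomness. Here they hold correlated inputs, so they can share queries that no outsider can guess. Handling those queries is the new step.

Other ROM bounds concern the query complexity of signatures [BM07] and the verifier complexity of vector commitments [CKM+26]. Garg, Gunn, and Wang [GGW25] prove a black-box barrier for pseudorandom codes, which supply the steganographic half of the secret-key watermark in [LSS26].

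**Equality and inner products.** Chattopadhyay, Lovett, and Vinyals [CLV19] use integer inner products to show that equality tests cannot simulate randomized communication. Our separation is a cryptographic analogue. Their bound does not apply directly: they charge for each equality test, while our parties may make far more than $n$ oracle queries.

Our scheme from factoring combines known ideas. It writes a rank condition as an inner product, as in [GHIS25], and hashes integers homomorphically modulo a composite, as in [GKKR10].

## 2 Technical Overview

### 2.1 Recovery from a robust verifier

**A first attempt.** Suppose there were no oracle. An unbounded attacker could sample $Z'$ from the distribution of $Z$ given the key and the signature. The verifier accepts $Z'$ as often as it accepts $Z$, so unforgeability forces $Z'$ to be close to $Y$. When twins are few, this means that the signature nearly identifies $Y$.

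With an oracle, acceptance also depends on queries that the verifier shares with the signer, and $Z'$ need not reproduce them. We could condition on all shared queries, but that may reveal too much. If the two parties query $(i,Y_i)$ and $(i,Z_i)$ for every $i$, then $Z$ and the shared queries determine $Y$, however short the signature is.

**Two kinds of query.** We build a public record $W$ one query at a time. If the record makes some point a likely query of the signer, we add that point. The choice depends only on the record, so it says nothing new about $Y$ to someone who knows the oracle. In the example above, both $(i,0)$ and $(i,1)$ are added.

When no such point remains, we look for a point that is a likely query of the signer given $Y$ and a likely query of the verifier given $Z$. It lies on two short lists, so either party can name it with $c=O(\log q)$ bits, where $q$ is the query bound. Yet the record alone gives it tiny probability, so naming it reveals about $Cc$ bits of information about $Z$. The attacker can make $C$ any constant at polynomial cost.

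Since $Z$ has only $n$ bits of entropy, naming all such points takes about $n/C$ bits in total. When the process stops, the first attempt works with $W$ in place of the signature. Hence the signature and about $n/C$ further bits nearly identify $Y$ from $Z$.

### 2.2 Short signatures from factoring

For $2\times2$ matrices, rank distance at most one means that
$$\det y-y_{11}\zeta_{22}-y_{22}\zeta_{11}+y_{12}\zeta_{21}+y_{21}\zeta_{12}+\det\zeta=0 .$$
The signer authenticates $g^{\det y}$ and the four values $g^{y_{ij}}$ in a group of unknown order. The verifier knows $\zeta$, so it can evaluate the left side in the exponent. A false acceptance exposes a multiple of the order of $g$, which plays the role of the secret prime in the fingerprint.

### 2.3 Discussion

**What the bound covers.** We bound the payload of the framework of [LSS26] when its signature is publicly verifiable and hash-based. We make no claim about watermarks designed in other ways, or about non-black-box uses of a hash function.

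**Subconstant rates.** Because of the $o(n)$ loss, Theorem 1.2 says nothing when $\log M=o(n)$. Constant rank distance between large binary matrices is one such case, and we leave it open.

## 3 Preliminaries

**Notation.** Logarithms are in base two. We write $H$ for Shannon entropy and $I$ for mutual information. The security parameter is $\lambda$, and the message length $n$ is at most polynomial in $\lambda$. For a predicate $\Phi$ on pairs of $n$-bit strings, $\zeta$ and $y$ are *close* if $\Phi(\zeta,y)=1$. We set $M=\max_\zeta|\{y:\Phi(\zeta,y)=1\}|$.

**Definition 3.1** (Robust and recoverable signatures [LSS26]). Let $(\mathsf{Gen},\mathsf{Sign},\mathsf{Ver})$ have $n$-bit messages and $k$-bit signatures. An adversary receives $\mathsf{pk}$, requests signatures on messages of its choice, and outputs $(\zeta,\sigma)$. The pair is *legitimate* if $\sigma$ was returned for some $y$ with $\Phi(\zeta,y)=1$.

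The adversary *wins* if $\mathsf{Ver}$ rejects a legitimate pair or accepts an illegitimate one. The scheme is *$\Phi$-robust* if efficient adversaries win with negligible probability.

It is *recoverable* if there is also an algorithm $\mathsf{Rec}$ that, except with negligible probability, returns $y$ whenever $y$ makes the pair legitimate and returns $\bot$ on an illegitimate pair.

**Definition 3.2** (Random oracle model). For fixed $\lambda$, the oracle $\mathcal O:\mathcal X\to\{0,1\}$ is a uniformly random function on a finite ordered set. Longer answers are read bit by bit. Running time is not restricted.

- A scheme is *$q$-query* if, for every oracle and input, $\mathsf{Gen}$ and one call to $\mathsf{Sign}$ together make at most $q$ queries, and $\mathsf{Ver}$ makes at most $q$ queries.
- It is *$(Q,\varepsilon)$-secure* if every adversary with one signing query and at most $Q$ oracle queries wins with probability at most $\varepsilon$.
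- A family of schemes is *secure in the ROM* if $q\le\mathrm{poly}(\lambda)$ and Definition 3.1 holds against all nonuniform adversaries that make polynomially many queries.

In this model there are collision-resistant hash functions and strongly unforgeable signatures for messages of any polynomial length [Gol04]. We write $\ell=\ell(\lambda)\ge\lambda$ for a fixed polynomial, independent of $n$, that bounds their combined output length.

**Definition 3.3** (Twins). Let $\mu$ be a distribution of pairs $(Y,Z)$ with $\Phi(Z,Y)=1$, and let $\tau>0$. For $y$ in the support of $Y$, a message $y'$ is a *$\tau$-twin* of $y$ if
$$\Pr[\Phi(Z,y')=1\mid Y=y]\ge2^{-\tau}.$$
We write $\mathrm{tw}_\mu(\tau)$ for the largest number of $\tau$-twins of any such $y$. Every such $y$ is its own twin.

**Fact 3.4.** *If an event has probability $p$ under $P$ and at most $\kappa$ under $P'$, then $D_{\mathrm{KL}}(P\|P')\ge p\log(1/\kappa)-1$.*

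This follows by applying data processing to the indicator of the event, since binary entropy is at most $1$.

## 4 Robust Signatures in the Random Oracle Model

Section 4.1 states the lower bound with explicit parameters and reduces it to a lemma, which Section 4.2 proves. Section 4.3 gives the asymptotic form and the matching scheme.

### 4.1 The lower bound

**Theorem 4.1** (General lower bound). *Let $q\ge n\ge2$, let $\varepsilon\in(0,1/2]$, and let $C\ge1$ be an integer. Set*
$$c=\lceil\log(1+q^3/\varepsilon^2)\rceil,\qquad \Delta=\frac{n+1}{C}+c,\qquad Q=2^{(C+4)c}.$$
*Suppose that a $q$-query scheme for $\Phi$ with $k$-bit signatures is $(Q,\varepsilon)$-secure. Then for every distribution $\mu$ on close pairs and every $\tau>0$,*
$$k\ \ge\ H(Y\mid Z)-\log\mathrm{tw}_\mu(\tau)-\Delta-1-\Big(7\varepsilon+\frac{\Delta+1}{\tau}\Big)n .$$

*Proof.* Consider the following *signing experiment*. Sample $\mathcal O$ and $(\mathsf{pk},\mathsf{sk})\leftarrow\mathsf{Gen}^{\mathcal O}$. Independently sample $(Y,Z)\leftarrow\mu$, and let $\sigma\leftarrow\mathsf{Sign}^{\mathcal O}(\mathsf{sk},Y)$. Lemma 4.2 below provides a random variable $W$ with two properties.

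- **(a)** There are random variables $A$ and $B$, each of entropy at most $\Delta$, such that $W$ is a function of $(\mathcal O,\mathsf{pk},\sigma,Z,A)$ and also a function of $(\mathcal O,\mathsf{pk},\sigma,Y,B)$.
- **(b)** If $Z'$ is drawn with fresh randomness from the law of $Z$ given $W$, then $\Pr[\Phi(Z',Y)=1]\ge1-7\varepsilon$.

The pair $(\mathcal O,\mathsf{pk})$ is independent of $(Y,Z)$. Also, $(\mathcal O,\mathsf{pk},\sigma)$ is independent of $Z$ given $Y$. So (a) gives
$$I(Y;W\mid Z)\le k+\Delta,\qquad I(Z;W\mid Y)\le\Delta.\tag{1}$$

Draw $Y'$ with fresh randomness from the law of $Y$ given $W$. The triples $(Y',Z,W)$ and $(Y,Z',W)$ have the same distribution: in each, the first two entries are independent given $W$, with the same conditional marginals. By (b), $\Pr[\Phi(Z,Y')=1]\ge1-7\varepsilon$.

Let $\mathcal E$ be the event that $\Phi(Z,Y')=1$ and $Y'$ is not a $\tau$-twin of $Y$. If $Z$ were redrawn from $\mu$ given $Y$, independently of $Y'$, then $\mathcal E$ would have probability at most $2^{-\tau}$. The divergence of the true law of $(Y,Y',Z)$ from this modified law is
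$$I(Z;Y'\mid Y)\le I(Z;W\mid Y)\le\Delta .$$
Fact 3.4 gives $\Pr[\mathcal E]\le(\Delta+1)/\tau$. Hence $Y'$ is a $\tau$-twin of $Y$ except with probability at most $\beta=7\varepsilon+(\Delta+1)/\tau$.

Given $Y$, we can describe $Y'$ by saying whether it is a twin and then giving either its index among the twins or all of its bits. Therefore
$$H(Y\mid W)=H(Y'\mid W)=H(Y'\mid W,Y)\le H(Y'\mid Y)\le1+\log\mathrm{tw}_\mu(\tau)+\beta n .$$
Finally, $H(Y\mid Z)\le I(Y;W\mid Z)+H(Y\mid W)$, and (1) completes the proof. ∎

### 4.2 Publishing shared queries

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, the signing experiment admits a random variable $W$ satisfying (a) and (b).*

*Proof.* Let $T$ be the set of points queried by $\mathsf{Gen}$ or $\mathsf{Sign}$, so $|T|\le q$. Put
$$\theta=\frac{\varepsilon}{q},\qquad\alpha=\frac{\varepsilon^2}{q^2},\qquad K=\frac{q^3}{\varepsilon^2},\qquad\kappa=2^{-(Cc+1)},\qquad\eta=\frac{\alpha\kappa}{K}.$$

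**The process.** A *record* $w$ consists of a public key, a signature, and a sequence of oracle points with their answers. Let $F(w)$ be the set of those points. Let $\mathcal O_w$ be an oracle that agrees with $w$ and is uniformly random elsewhere.

The process starts at the record $(\mathsf{pk},\sigma)$ and extends it one point at a time. Write $R_w$ for the event that the process reaches $w$. We only consider conditions of positive probability. Define the verifier's list and the signer's list by
$$\Lambda(z,w)=\{x\notin F(w):\ \Pr[\mathsf{Ver}^{\mathcal O_w}(\mathsf{pk},z,\sigma)\text{ queries }x]\ge\theta\},$$
$$\Gamma(y,w)=\{x\notin F(w):\ \Pr[x\in T\mid R_w,\,Y=y]\ge\alpha\}.$$
In the first line, $\mathsf{pk}$ and $\sigma$ are read from $w$, and the probability is over $\mathcal O_w$ and the coins of $\mathsf{Ver}$. The query bounds give
$$|\Lambda(z,w)|\le q/\theta=q^2/\varepsilon\le K,\qquad|\Gamma(y,w)|\le q/\alpha=K .$$

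At a record $w$, the process applies the first rule that fits.

1. If some $x\notin F(w)$ has $\Pr[x\in T\mid R_w]\ge\eta$, append the first such $x$ and $\mathcal O(x)$.
2. If $\Lambda(Z,w)\cap\Gamma(Y,w)$ is nonempty, append its first element $x$ and $\mathcal O(x)$.
3. Stop and set $W=w$.

Call $w$ *light* if Rule 1 does not apply. This is a property of $w$ alone. The process is well defined by induction on the length of the record, and it stops because $\mathcal X$ is finite.

Let $L$ be the number of uses of Rule 2. A run visits exactly $L+1$ light records, so
$$\sum_{w\text{ light}}\Pr[R_w]=\mathbb E L+1.\tag{2}$$

**Rule 2 is used rarely.** Fix a light record $w$ and condition on $R_w$. Let $X_w$ be the point chosen at $w$, or the symbol "stop". Let $p_w$ be the probability that a point is chosen.

A chosen point lies in $\Gamma(Y,w)$. So for each $x\notin F(w)$, Markov's inequality and lightness give
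$$\Pr[X_w=x\mid R_w]\le\Pr[x\in\Gamma(Y,w)\mid R_w]\le\frac{\Pr[x\in T\mid R_w]}{\alpha}\le\frac\eta\alpha .$$
The event $X_w\in\Lambda(Z,w)$ has probability $p_w$. Under the product of the conditional marginals of $X_w$ and $Z$, it has probability at most $K\eta/\alpha=\kappa$. By Fact 3.4,
$$I(Z;X_w\mid R_w)\ge p_w(Cc+1)-1 .$$

The final record determines every choice that the process made, including the decision to stop. Apply the chain rule along these choices and the oracle answers, and keep only the terms for choices at light records. Using (2) and $\sum_{w\text{ light}}\Pr[R_w]\,p_w=\mathbb EL$, we get
$$n\ \ge\ I(Z;W\mid\mathsf{pk},\sigma)\ \ge\sum_{w\text{ light}}\Pr[R_w]\,I(Z;X_w\mid R_w)\ \ge\ Cc\cdot\mathbb EL-1 .$$
Thus
$$\mathbb EL\le\frac{n+1}{Cc}.\tag{3}$$

**Property (a).** At each light record visited, write down the position of $X_w$ in $\Lambda(Z,w)$, or $0$ for "stop". Each entry takes $c$ bits. Let $A$ be the concatenation of the entries, and define $B$ in the same way using positions in $\Gamma(Y,w)$.

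Each string ends at its first zero block, so its possible values form a prefix-free set. Its entropy is therefore at most its expected length, which is $c(\mathbb EL+1)\le\Delta$. Rule 1 needs only the current record and $\mathcal O$. Hence the process can be replayed from $(\mathcal O,\mathsf{pk},\sigma,Z,A)$, and also from $(\mathcal O,\mathsf{pk},\sigma,Y,B)$.

**The final list of $Z$ misses $T$.** Given $Y=y$, the variable $Z$ is independent of the oracle and of the coins of $\mathsf{Gen}$ and $\mathsf{Sign}$. Under this condition, $R_w$ is the intersection of two events:

- The key, the signature, and the oracle agree with $w$. This depends only on the oracle and those coins.
- At each light proper prefix of $w$, Rule 2 selects the next point of $w$. This depends only on $Z$.

So $Z$ and $T$ remain independent given $R_w$ and $Y=y$.

Whether the process stops at $w$ is determined by $w$ and the values $(y,z)$ of $(Y,Z)$. If it stops, every $x\in\Lambda(z,w)$ lies outside $\Gamma(y,w)$, and hence $\Pr[x\in T\mid R_w,Y=y,Z=z]<\alpha$. A union bound gives
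$$\Pr[\Lambda(Z,W)\cap T\ne\emptyset]\le(q^2/\varepsilon)\,\alpha=\varepsilon.\tag{4}$$

**The final list of $Z'$ misses $T$.** Given $W=w$, the variable $Z'$ is independent of $T$. For light $w$ and $x\notin F(w)$, we have
$$\Pr[W=w,\ x\in T]\le\Pr[R_w,\ x\in T]\le\eta\Pr[R_w].$$
Sum over the at most $K$ points of the list and over all light $w$. By (2), (3), and $n+2\le q^2$,
$$\Pr[\Lambda(Z',W)\cap T\ne\emptyset]\le K\eta\,(\mathbb EL+1)\le\alpha(n+2)\le\varepsilon.\tag{5}$$

**The verifier accepts $Z'$.** Let $\mathcal V$ consist of $Y,Z,Z',W$, the coins of $\mathsf{Gen}$ and $\mathsf{Sign}$, and the oracle answers on $T$. An algorithm that reads the oracle only on $T\cup F(W)$ generates $\mathcal V$. So given $\mathcal V$, the oracle is uniform outside this set.

Obtain $\mathcal O'$ from $\mathcal O$ by redrawing its values on $T\setminus F(W)$. Given $\mathcal V$, the oracle $\mathcal O'$ is distributed as $\mathcal O_W$.

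Let $\tilde Z$ be either $Z$ or $Z'$. Run $\mathsf{Ver}(\mathsf{pk},\tilde Z,\sigma)$ with $\mathcal O$ and with $\mathcal O'$, using the same coins. The two runs coincide unless the run with $\mathcal O'$ queries a point of $T\setminus F(W)$. If $\Lambda(\tilde Z,W)$ misses $T$, this has probability at most $q\theta=\varepsilon$ given $\mathcal V$.

Write $a(z,w)$ for the probability that $\mathsf{Ver}^{\mathcal O_w}(\mathsf{pk},z,\sigma)$ accepts. By (4) and (5),
$$\big|\Pr[\mathsf{Ver}^{\mathcal O}(\mathsf{pk},\tilde Z,\sigma)=1]-\mathbb E\,a(\tilde Z,W)\big|\le2\varepsilon .$$
The pairs $(Z,W)$ and $(Z',W)$ have the same law, so $\mathbb E\,a(Z,W)=\mathbb E\,a(Z',W)$. The pair $(Z,\sigma)$ is legitimate, so by security it is accepted with probability at least $1-\varepsilon$. Hence $(Z',\sigma)$ is accepted with probability at least $1-5\varepsilon$.

**Property (b).** Consider the adversary that samples $(Y,Z)$, requests a signature on $Y$, runs the process, and outputs $(Z',\sigma)$. It does not need to know $\mathsf{sk}$ or $T$. All conditional probabilities that it uses are fixed by the description of the scheme and by $\mu$.

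Given the past record, each use of Rule 1 finds a new element of $T$ with probability at least $\eta$. So the expected number of uses is at most $q/\eta=K^2\,2^{Cc+1}$. With (3), the expected number of oracle queries is at most $2^{(C+3)c}\le\varepsilon Q$.

Abort the adversary if it would exceed $Q$ queries. By Markov's inequality this happens with probability at most $\varepsilon$. By security, the aborting adversary wins with probability at most $\varepsilon$. Thus the probability that $(Z',\sigma)$ is accepted while $\Phi(Z',Y)=0$ is at most $2\varepsilon$. It follows that $\Pr[\Phi(Z',Y)=1]\ge1-7\varepsilon$. ∎

### 4.3 Optimal rates

From now on, the predicate and the distribution may depend on $\lambda$.

**Corollary 4.3.** *Let $n=\omega(\log\lambda)$, let $\mu$ be any distribution on close pairs, and let $\gamma>0$ be a constant. Every $\Phi$-robust signature scheme that is secure in the ROM has size*
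$$k\ge H(Y\mid Z)-\log\mathrm{tw}_\mu(\gamma n)-o(n).$$

*Proof.* We may assume $q\ge n$. Fix constants $\varepsilon$ and $C$. Then $c=O(\log\lambda)$ and $Q$ is polynomially bounded, so the scheme is $(Q,\varepsilon)$-secure for all large $\lambda$. With $\tau=\gamma n$, the error terms in Theorem 4.1 sum to
$$\Big(\frac1C+7\varepsilon+\frac1{C\gamma}+o(1)\Big)n .$$
The choice of $\varepsilon$ and $C$ makes the constant arbitrarily small. ∎

**Definition 4.4** (Rigid predicates). A predicate is *rigid* if for every constant $\beta>0$ there are a constant $\gamma>0$ and a distribution $\mu$ on close pairs such that, for all large $\lambda$,
$$H(Y\mid Z)-\log\mathrm{tw}_\mu(\gamma n)\ge\log M-\beta n .$$

**Theorem 4.5** (Optimal size). *Every predicate has a recoverable signature scheme of size $\lceil\log M\rceil+\ell$ that is secure in the ROM, with no bound on its running time. If the predicate is rigid and $n=\omega(\ell)$, then the optimal size in the ROM is $\log M\pm o(n)$, both with and without recovery.*

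*Proof.* The lower bound follows from Corollary 4.3. For the scheme we use list decoding followed by a cryptographic check, as in [MPSW10, HLTW22, LSS26].

Let $f:\{0,1\}^n\to[M]$ be a random function. For fixed $\zeta$ and $v$, the probability that $j$ or more messages close to $\zeta$ have $f(y)=v$ is at most $\binom Mj M^{-j}\le1/j!$. There are at most $4^n$ pairs $(\zeta,v)$, and $(2n+2)!>4^n$. So we can fix an $f$ for which every pair has at most $2n+1$ such *candidates*.

Let $h$ be the collision-resistant hash function. A signature on $y$ consists of $(f(y),h(y))$ and an ordinary signature on this pair. Recovery checks the ordinary signature and returns the first candidate with the stated hash value. It returns $\bot$ if either step fails. Verification accepts when recovery succeeds. All of this takes polynomially many queries.

By strong unforgeability, a signature that passes the first check was issued for some $y$. By collision resistance, no candidate other than $y$ has the stated hash value. Finally, $y$ is a candidate exactly when it is close to $\zeta$. ∎

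## 5 Instantiating the Bound for Rank Distance

### 5.1 Integer matrices

Fix constants $1\le r<m$. Messages are $m\times m$ matrices with entries in $\{0,\dots,2^b-1\}$, so $n=m^2b$. Let $\mathsf{Rank}_r(\zeta,y)=1$ if $\zeta-y$ has rank at most $r$ over $\mathbb Q$.

**Theorem 5.1** (Integer rank in the ROM). *If $b=\omega(\log\lambda)$, every $\mathsf{Rank}_r$-robust signature scheme that is secure in the ROM has size at least $(r/m-o(1))n$. If $b=\omega(\ell)$, a recoverable scheme in the ROM has size $(r/m+o(1))n$.*

*Proof.* Katznelson [Kat94] proved that, for fixed $1\le j<m$, the number of integer $m\times m$ matrices of rank $j$ and Euclidean norm at most $X$ is $O(X^{mj}\log X)$. Hence $\log M\le rmb+O(\log b)$, and Theorem 4.5 gives the upper bound.

For the lower bound, fix a constant $\xi\in(0,1/2)$. Put $S=2^{\lfloor\xi b\rfloor}$ and $S'=\lfloor2^{b-1}/(rS)\rfloor$, so that $S'\ge S$ for large $b$. Sample three independent matrices:

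- $Y$ is $m\times m$, with entries uniform in $\{0,\dots,2^{b-1}-1\}$.
- $U$ is $m\times r$. Its top $r$ rows form the identity, and its other entries are uniform in $\{0,\dots,S-1\}$.
- $V$ is $r\times m$, with entries uniform in $\{0,\dots,S'-1\}$.

Let $Z=Y+UV$. Its entries lie in $\{0,\dots,2^b-1\}$, and it is close to $Y$.

**Entropy.** The top $r$ rows of $UV$ equal $V$. Hence
$$H(Y\mid Z)=H(Y)+H(UV)-H(Z)\ge rm\log S'-m^2\ge(1-\xi)rmb-O(1).$$

**Twins.** Let $y'\neq y$, put $D=y-y'$, and pick an entry $D_{ij}\ne0$. Choose $r$ further rows and $r$ further columns. Let $E_s$ have the value $s$ on the diagonal of that $r\times r$ submatrix and zero elsewhere.

The minor of $D+E_s$ on these $r+1$ rows and columns is a polynomial in $s$ with leading term $\pm D_{ij}s^r$. So this minor of $D+E$ is nonzero for some real matrix $E$ of rank at most $r$.

Write $E=U_0V_0$ with inner dimension $r$. After a small perturbation of $U_0$, the minor is still nonzero and the top $r\times r$ block $G$ of $U_0$ is invertible. Then $U_0V_0=(U_0G^{-1})(GV_0)$, and the first factor has the identity on top. Therefore the same minor of $D+UV$ is a nonzero polynomial, of degree at most $2(r+1)$, in the free entries of $U$ and $V$.

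By the Schwartz–Zippel lemma, for large $b$,
$$\Pr[\mathsf{Rank}_r(Z,y')=1\mid Y=y]\le\frac{2(r+1)}{S}<2^{-\xi b/2}.$$
So $\mathrm{tw}_\mu(\gamma n)=1$ for $\gamma=\xi/(2m^2)$. Corollary 4.3 gives $k\ge(1-\xi)rmb-o(n)$, and $\xi$ was arbitrary. ∎

A recoverable scheme for $\mathsf{Rank}_r$ needs $rmb$ bits under any assumption. Indeed, if the first $r$ rows of a uniform message are replaced by zeros, recovery succeeds with probability at most $2^{k-rmb}$. The next theorem shows that robustness alone can cost far less.

### 5.2 Robust signatures from factoring

We assume that no polynomial-time algorithm factors the product of two distinct random $\lambda$-bit primes with non-negligible probability. This implies strongly unforgeable signatures whose size does not depend on the message length [Gol04].

**Theorem 5.2** (Integer rank from factoring). *Assume that factoring is hard, and fix $1\le r<m$. For every polynomially bounded $b$, there is a polynomial-time $\mathsf{Rank}_r$-robust signature scheme. Its signatures consist of one ordinary signature and $d$ residues of $2\lambda$ bits each, where $d$ depends only on $m$ and $r$.*

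*Proof.* The sum of the squares of all $(r+1)\times(r+1)$ minors of $\zeta-y$ is an integer polynomial that vanishes exactly on close pairs. Grouping its terms by their monomial in $y$, write it as
$$e(\zeta,y)=\sum_{i=1}^d u_i(y)\,v_i(\zeta),$$
where the $u_i$ and $v_i$ are fixed integer polynomials. The scheme is as follows.

- $\mathsf{Gen}$ samples a modulus $N=pp'$ and a uniform $x\in\mathbb Z_N^*$, and sets $g=x^{2^\lambda}\bmod N$. It publishes $N$, $g$, and an ordinary verification key.
- $\mathsf{Sign}$ outputs the residues $g_i=g^{u_i(y)}\bmod N$ for $i\in[d]$, with an ordinary signature on $(g_1,\dots,g_d)$.
- $\mathsf{Ver}$ accepts if the ordinary signature is valid and $\prod_ig_i^{v_i(\zeta)}\equiv1\pmod N$.

**Robustness.** For a signature issued on $y$, the product equals $g^{e(\zeta,y)}$. This is $1$ whenever $\zeta$ is close to $y$.

**Unforgeability.** Suppose that an illegitimate pair $(\zeta,\sigma)$ is accepted. Except with negligible probability, strong unforgeability implies that $\sigma$ was issued for some $y$. Then $e=e(\zeta,y)$ is nonzero and $g^e=1$.

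We factor $N$ by the standard method of Miller [Mil76]. Given $N$, the reduction chooses $x$ and the ordinary keys itself, simulates the game, and computes the odd part $e'$ of $|e|$.

Write $x=x_1x_2$, where $x_1$ has odd order and $x_2$ lies in the Sylow 2-subgroup of $\mathbb Z_N^*$. We have $g=x_1^{2^\lambda}$, so the adversary's view is independent of $x_2$. From $g^e=1$ we get $x_1^{e'}=1$. Hence $x^{e'}=x_2^{e'}$ is uniform in the Sylow 2-subgroup, given that view.

The orders of $x^{e'}$ modulo $p$ and modulo $p'$ are thus independent powers of two. Each takes any given value with probability at most $1/2$, so they differ with probability at least $1/2$. In that case $\gcd(x^{e'2^j}-1,N)$ is a proper factor of $N$ for some $0\le j\le\lambda$. ∎

**Corollary 5.3** (Black-box separation). *Fix $1\le r<m$ and let $b=\omega(\log\lambda)$. Consider any fully black-box construction [RTV04] of $\mathsf{Rank}_r$-robust signatures from collision-resistant hashing and strongly unforgeable signatures. When given the random-oracle implementations of these primitives, whose outputs have only $\ell$ bits, it produces signatures of size at least $(r/m-o(1))n$.*

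*Proof.* Suppose not. The proofs of Corollary 4.3 and Theorem 5.1 use only constant $\varepsilon$. So they yield a polynomial-query adversary that wins with constant probability for infinitely many $\lambda$. By averaging and the reverse Fatou lemma, this adversary breaks the scheme for a set of oracles of positive measure.

Composing it with the black-box reduction gives a polynomial-query algorithm that breaks one of the primitives for those oracles. But by the Borel–Cantelli lemma, every fixed polynomial-query algorithm has negligible advantage against the primitives for almost all oracles. ∎

### 5.3 Binary matrices

Fix $\rho\in(0,1)$. Messages are now $m\times m$ matrices over $\mathbb F_2$, so $n=m^2$. Two messages are close if their difference has rank at most $r=\lfloor\rho m\rfloor$ over $\mathbb F_2$. In the *secret-key* variant of Definition 3.1, the adversary receives a verification oracle in place of the verification key.

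**Theorem 5.4** (Binary rank). *Let $m=\omega(\lambda)$ and $n=\omega(\ell)$. The optimal size of a publicly verifiable robust signature in the ROM is $(2\rho-\rho^2\pm o(1))n$. If one-way functions exist, there is a polynomial-time secret-key scheme of size $(\rho^2+o(1))n$.*

*Proof.* We use two standard facts about a uniform square matrix over $\mathbb F_2$. It is invertible with probability at least $1/4$. It has corank at least $a$ with probability at most $4\cdot2^{-a^2}$, by a union bound over $a$-dimensional subspaces.

The second fact gives $\log M\le r(2m-r)+2$. Let $Y$ be uniform, let $E$ be an independent uniform matrix of rank exactly $r$, and put $Z=Y+E$. Counting the matrices of rank $r$ whose top-left $r\times r$ block is invertible gives
$$H(Y\mid Z)=H(E)\ge r(2m-r)-2 .$$

**Twins.** Fix a constant $\xi\in(0,1-\rho)$ and a matrix $D$ of rank at least $\xi m$. Let $a=\lfloor\xi m/3\rfloor$. We may sample $E$ as $P^{-1}\,\mathrm{diag}(G,0)\,P'^{-1}$, where $P,P'$ (of size $m$) and $G$ (of size $r$) are independent uniform invertible matrices. Then
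$$\operatorname{rank}(E+D)=\operatorname{rank}\big(\mathrm{diag}(G,0)+PDP'\big).$$

Suppose first that $P$ and $P'$ were uniform among all matrices. The product of $3a$ independent rows of $D$ with the last $3a$ columns of $P'$ is a uniform square matrix. So the last $3a$ columns of $DP'$ include $2a$ independent ones, except with probability $4\cdot2^{-a^2}$. The product of the last $2a$ rows of $P$ with those columns is again uniform, so it has rank at least $a$, except with probability $4\cdot2^{-a^2}$.

Conditioning on invertibility of $P$ and $P'$ costs a factor of at most $16$. Since $3a\le m-r$, the matrix $PDP'$ therefore has an invertible $a\times a$ submatrix outside its first $r$ rows and columns, except with probability $128\cdot2^{-a^2}$.

Taking the Schur complement of that submatrix gives
$$\operatorname{rank}(E+D)\ge a+\operatorname{rank}(G+D'),$$
where the $r\times r$ matrix $D'$ depends only on $PDP'$. The matrix $G+D'$ has corank at least $a$ with probability at most $16\cdot2^{-a^2}$. Altogether, for large $m$,
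$$\Pr[\operatorname{rank}(E+D)\le r]\le144\cdot2^{-a^2}<2^{-\xi^2n/10}.$$

So every $(\xi^2n/10)$-twin of $y$ is within rank distance $\xi m$ of $y$, and there are at most $4\cdot2^{2\xi n}$ such messages. Since $\xi$ can be arbitrarily small, the predicate is rigid. Theorem 4.5 gives the first claim.

**Secret keys.** The key consists of uniform matrices $P_1\in\mathbb F_2^{(r+\lambda)\times m}$ and $P_2\in\mathbb F_2^{m\times(r+\lambda)}$, and a key for authenticated encryption. The signature on $y$ is an encryption of $P_1yP_2$, of length $(r+\lambda)^2+O(\lambda)$. The verifier accepts if decryption succeeds and the result differs from $P_1\zeta P_2$ by a matrix of rank at most $r$.

Legitimate pairs are always accepted. For a fixed difference of rank above $r$, each of the two multiplications lowers the rank to $r$ or less with probability at most $2^{1-\lambda}$.

By the security of the encryption, we may replace signatures with encryptions of zero and answer verification queries from a table of the issued signatures. Until the first wrong answer, the adversary's queries are the same as in a game where closeness is tested exactly. In that game they are independent of $(P_1,P_2)$. A union bound over the queries and the final output shows that a wrong answer has negligible probability. ∎
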